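# A short proof of the fiducial Bernstein–von Mises theorem for Cox models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Hannig and Edlefsen constructed a fiducial distribution for the log hazard ratio in the Cox model and showed that it is asymptotically normal in total variation. We give a shorter proof. Its key point is that the fiducial Jacobian and the observed information are both Lipschitz functions of the score. As a result, the whole approximation error is controlled by the total rise and fall of the relative likelihood, which equals two. The argument needs no consistency theorem, no uniform law of large numbers and no separate treatment of the tails. It also gives an explicit finite-sample bound and shows that the original condition on the Jacobian can be dropped. A separate argument covers several covariates.

**Keywords:** Bernstein–von Mises theorem, Cox model, Fiducial inference, Self-concordance, Total variation

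## 1 Introduction

Fiducial distributions go back to Fisher (1930). In their generalized form (Hannig, 2009; Hannig et al., 2016), they typically have a density proportional to the likelihood times a data-dependent Jacobian, and Bernstein–von Mises theorems supply their frequentist justification. For example, Cui and Hannig (2019) proved such a theorem for survival functions. Borgert and Hannig (2024) proved one under local asymptotic normality, assuming convergence and tail control of the Jacobian and the existence of suitable tests.

There is a parallel Bayesian literature. Kim and Lee (2003), Kim (2006) and Miller (2021) treat the Cox model, and Brunel (2026) treats log-concave posteriors. Fischer et al. (2022) and Kasprzak et al. (2022) give finite-sample bounds.

Cui, Hannig and Edlefsen (2024), hereafter CHE, introduced a fiducial distribution for the model of Cox (1972). Their main result, Theorem 3.2 of their paper, is its asymptotic normality for a scalar coefficient. Theirs is the only proof we know of. It expands the log partial likelihood around a consistent estimator, identifies a limit for the Jacobian, and splits the normalizing integral in two. The central part needs a uniform law of large numbers and dominated convergence. The outer part needs an integrable likelihood factor and an exponential bound on the remaining factors.

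In this paper, we replace these steps with one deterministic inequality. If $g$ is the partial likelihood divided by its maximum, then $\int|g'|=2$ by unimodality. We show that replacing the Jacobian by a constant, and then replacing $g$ by a Gaussian curve, each cost at most an explicit multiple of this integral. Sampling theory enters only through a variance calculation at the true parameter.

Several ingredients are borrowed. Deriving the density from the single active constraint is CHE's idea. Bounding a third derivative by the second, and deducing the existence of a maximizer from a small score, is the self-concordance technique of Bach (2010); see Huang et al. (2013) and Kuchibhotla (2018) for related inequalities in the Cox model. Our Gaussian comparison uses the integrating factor of Stein (1986) and is closest to the univariate argument of Fischer et al. (2022). The martingale calculation follows Andersen and Gill (1982). What we add is the bound on the Jacobian in terms of the score and the reduction of both errors to $\int|g'|$.

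Section 2 recalls the construction and gives its density. Section 3 states the finite-sample bound and the limit theorem. Section 4 treats several covariates, and Section 5 is a brief discussion. Appendix A proves the main theorem, and Appendix B proves the extension.

## 2 Methodology

### 2.1 The Cox model revisited

Consider $n$ independent subjects with scalar covariates $X_i$, where $|X_i|<M$, and put $D=2M$. Given $X_i$, the failure time $T_i$ has hazard $\lambda_0^\circ(t)e^{\beta^\circ X_i}$ and is independent of the censoring time $C_i$. The data are $X_i$, $Y_i=\min(T_i,C_i)$ and $\Delta_i=1\{T_i\le C_i\}$. Follow-up ends at a time $\tau$, as is implicit in CHE, whose counting-process integrals stop there.

Let $i_1,\dots,i_m$ be the subjects seen to fail, with risk sets $\mathcal R_k=\{j:Y_j\ge Y_{i_k}\}$. The partial likelihood is
$$
L_n(\beta)=\prod_{k=1}^m q_k(\beta),\qquad q_k(\beta)=\frac{e^{\beta X_{i_k}}}{\sum_{j\in\mathcal R_k}e^{\beta X_j}} .
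$$
Write $z_k=(\log q_k)'$ for the individual scores, $Z=\sum_k z_k$ for the score, and $I=-Z'$ for the observed information.

Let $\xi$ be the covariate of a subject drawn from $\mathcal R_k$ with probabilities proportional to $e^{\beta X_j}$. Differentiation gives $z_k=X_{i_k}-E\xi$, $z_k'=-E(\xi-E\xi)^2$ and $z_k''=-E(\xi-E\xi)^3$. Hence
$$
|z_k|\le D,\qquad z_k'\le 0,\qquad |z_k''|\le -Dz_k'. \tag{1}
$$

Call a dataset *regular* if $Z(\tilde\beta)=0$ and $I(\tilde\beta)>0$ for some $\tilde\beta$. Since $\log L_n$ is concave, $\tilde\beta$ is then the unique maximum likelihood estimator, and $L_n$ decays at least exponentially in both directions.

### 2.2 The fiducial distribution and its density

Fix the data. Let $U_1,\dots,U_m$ be independent and uniform on $(0,1)$, and set
$$
Q(U)=\{\beta: U_k\le q_k(\beta)\text{ for all }k\}.
$$
Let $U^*$ have the law of $U$ given $Q(U)\neq\emptyset$. The fiducial distribution, which is the target of CHE's Algorithm 1, is the law of the maximizer $\beta^*$ of $w\beta$ over $Q(U^*)$, where $w$ is an independent standard normal variable. Thus $\beta^*$ is an endpoint of the interval $Q(U^*)$, chosen by a fair coin.

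**Proposition 2.1.** *For a regular dataset, $\beta^*$ has a density proportional to $L_n(\beta)\sum_k|z_k(\beta)|$.*

The formula displayed by CHE, their equation (21), differs from this by a factor $1/\sup_\beta q_k(\beta)$ in the $k$th summand. To cover both expressions, we work with
$$
r(\beta)\propto L_n(\beta)J(\beta),\qquad J(\beta)=\sum_k a_k|z_k(\beta)|,\qquad 0\le a_k\le1, \tag{2}
$$
where the weights may depend on the data but not on $\beta$. The fiducial density has $a_k=1$. CHE's formula has
$$
a_k=\{n\sup\nolimits_\beta q_k(\beta)\}^{-1}, \tag{3}
$$
which is at most one because $q_k(0)\ge1/n$.

## 3 Theory

### 3.1 A finite-sample bound

The results of this subsection hold for a fixed dataset.

**Lemma 3.1.** *For all $\beta$ and $b$,*
$$
|J(\beta)-J(b)|\le|Z(\beta)-Z(b)|,\qquad |I(\beta)-I(b)|\le D\,|Z(\beta)-Z(b)|. \tag{4}
$$
*If $I(b)>D|Z(b)|$ for some $b$, the dataset is regular.*

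**Theorem 3.1 (Normal approximation).** *For a regular dataset, put $\tilde I=I(\tilde\beta)$ and suppose that $\tilde J=J(\tilde\beta)>0$. If $\varphi$ is the $N(\tilde\beta,1/\tilde I)$ density, then*
$$
\int|r(\beta)-\varphi(\beta)|\,d\beta\le\sqrt{\frac8\pi}\left(\frac{\tilde I^{1/2}}{\tilde J}+\frac{D}{\tilde I^{1/2}}\right). \tag{5}
$$

### 3.2 The Bernstein–von Mises theorem

Let $N_i(t)=\Delta_i1\{Y_i\le t\}$ and $Y_i(t)=1\{Y_i\ge t\}$. We need the usual risk-set averages only at the true parameter:
$$
S^j(t)=\frac1n\sum_iY_i(t)X_i^je^{\beta^\circ X_i}\quad(j=0,1,2),\qquad \epsilon=\frac{S^1}{S^0},\qquad V=\frac{S^2}{S^0}-\epsilon^2,
$$
with $0/0=0$. In this notation, CHE's conditions are as follows.

[1] $P(Y_i\ge\tau)>0$.

[2] $|X_i|<M$ for a constant $M$.

[3] With $s^j(t)$ the limit in probability of $S^j(t)$ and $v=s^2/s^0-(s^1/s^0)^2$,
$$
H=\int_0^\tau v(t)s^0(t)\lambda_0^\circ(t)\,dt>0.
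$$

[4] The quantity
$$
\frac1n\sum_k|z_k(\beta^\circ)|\,\inf_\beta\frac1{nq_k(\beta)}
$$
converges in probability to a finite positive constant.

The quantity in [4] is exactly $J(\beta^\circ)/n$ for the weights (3).

**Lemma 3.2.** *Under Conditions [1]–[3], in probability,*
$$
\frac{Z(\beta^\circ)}n\to0,\qquad \frac{I(\beta^\circ)}n\to H,\qquad \frac1n\sum_kz_k(\beta^\circ)^2\to H.
$$

Write $r_n(\eta)=n^{-1/2}r(\tilde\beta+n^{-1/2}\eta)$, and let $f_N$ be the $N(0,H^{-1})$ density.

**Theorem 3.2 (Asymptotic normality).** *Under Conditions [1]–[3], the dataset is regular with probability tending to one, and the fiducial density satisfies*
$$
\int|r_n(\eta)-f_N(\eta)|\,d\eta\to0\quad\text{in probability.}
$$
*If Condition [4] also holds, the same is true of the density (2) with weights (3).*

This contains CHE's theorem, whether $r$ is read as the density targeted by their algorithm or as their displayed formula.

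**Remark 1.** The proof shows that the right side of (5) is $O_P(n^{-1/2})$. This gives a rate of convergence when the normal approximation uses the observed information.

**Remark 2.** Each endpoint of $Q(U^*)$ satisfies Theorem 3.2 on its own. By the proof of Proposition 2.1, the endpoints have Jacobians $\sum_kz_k^\pm$, where $x^\pm=\max(\pm x,0)$. These obey (4) and equal $\frac12\sum_k|z_k|$ at $\tilde\beta$, so the same proof applies. Any other selection from $Q(U^*)$ lies between the endpoints and therefore has the same limit in distribution. This is the sense in which the selection rule is immaterial (compare CHE, Remark 6). Convergence in total variation cannot hold for every rule, since a rule may select only rational points.

## 4 Extension to several covariates

CHE also sketch a multivariate version under a further Jacobian condition. That condition is not needed for the law of $\beta^*$. Let $X_i\in\mathbb R^d$ with $d$ fixed, and let $\beta^*$ maximize $w^\top\beta$ over $Q(U^*)$ for a standard normal vector $w$. Read squares in Section 3.2 as outer products, and require $H$ to be positive definite.

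**Theorem 4.1.** *Under Conditions [1]–[3], the total variation distance between the fiducial law of $\sqrt n(\beta^*-\tilde\beta)$ and $N(0,H^{-1})$ tends to zero in probability.*

The new issue is that the constraints are curved, so fewer than $d$ of them may be active at $\beta^*$. Appendix B shows that this event is asymptotically negligible. That argument is more conventional and plays no part in the proof of Theorem 3.2.

## 5 Discussion

The scalar proof is short because the inequalities (4) hold on the whole line. Applied between $\tilde\beta$ and an arbitrary $\beta$, they handle the centre and the tails together. Applied between $\tilde\beta$ and $\beta^\circ$, they replace consistency and uniform convergence.

Theorem 3.1 uses the Cox model only through (1), so it holds equally for the analogous construction in logistic regression with one bounded covariate. It says nothing about datasets with no finite maximum likelihood estimator, where CHE report the largest practical gains. A finite-sample theory for that case would be of interest.

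## Appendix

### A Proof of the main theorem

**Proof of Proposition 2.1.** By log-concavity, the sets $\{\beta:q_k(\beta)\ge U_k\}$ are independent closed intervals, possibly empty or unbounded. Their intersection $Q(U)$ is bounded, since $L_n\ge\prod_kU_k>0$ on it.

Let $B_k$ be the right endpoint of the $k$th interval. Outside the null event $U_k=\sup q_k$, we have $B_k=b\in\mathbb R$ exactly when $U_k=q_k(b)$ and $z_k(b)<0$. So the law of $B_k$, restricted to $\mathbb R$, has density $q_kz_k^-$. In particular, the finite $B_k$ are almost surely distinct.

The set $Q(U)$ is nonempty with right endpoint $b$ exactly when, for some $k$, $B_k=b$ and $U_j\le q_j(b)$ for all $j\ne k$. By independence, the right endpoint has sub-probability density
$$
\sum_kq_kz_k^-\prod_{j\ne k}q_j=L_n\sum_kz_k^- .
$$
Symmetrically, the left endpoint has sub-probability density $L_n\sum_kz_k^+$. Average the two and divide by $P(Q(U)\neq\emptyset)$, which is at least $L_n(0)>0$. ∎

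**Proof of Lemma 3.1.** All the $z_k$ are nonincreasing, so their increments have a common sign, and
$$
|J(\beta)-J(b)|\le\sum_k|z_k(\beta)-z_k(b)|=|Z(\beta)-Z(b)|.
$$
Summing the last inequality of (1) gives $|I'|\le-DZ'$, which integrates to the second bound in (4).

Now suppose that $\delta=I(b)-D|Z(b)|>0$. By (4), $I\ge\delta$ wherever $Z$ lies between $0$ and $Z(b)$, inclusive. Moving from $b$ in the direction of the sign of $Z(b)$, we see that $|Z|$ falls at rate at least $\delta$ until it vanishes. So $Z$ has a zero, and $I\ge\delta$ there. ∎

**Proof of Theorem 3.1.** Put
$$
g(h)=\frac{L_n(\tilde\beta+h)}{L_n(\tilde\beta)},\qquad f(h)=g(h)\frac{J(\tilde\beta+h)}{\tilde J},\qquad \gamma(h)=e^{-\tilde Ih^2/2}.
$$
Then $g'(h)=Z(\tilde\beta+h)g(h)$. Since $g$ rises from 0 to 1 and falls back to 0, we have $\int|g'|=2$.

(i) *Removing the Jacobian.* By (4) with $b=\tilde\beta$, we have $|f-g|\le|g'|/\tilde J$. Hence $\int|f-g|\le2/\tilde J$.

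(ii) *Comparing $g$ with $\gamma$.* By (4), and because $|Z|$ grows as we move away from $\tilde\beta$,
$$
|Z(\tilde\beta+h)+\tilde Ih|=\left|\int_0^h\{\tilde I-I(\tilde\beta+t)\}\,dt\right|\le D\,|h|\,|Z(\tilde\beta+h)|.
$$
Multiplying by $g/\gamma$ turns this into $|(g/\gamma)'|\le D|h||g'|/\gamma$. Since $g(0)=\gamma(0)$, it follows that
$$
|g(h)-\gamma(h)|\le D\,h\gamma(h)\int_0^h\frac{|g'(t)|}{\gamma(t)}\,dt\qquad(h>0).
$$
Integrate over $h>0$, exchange the order of integration, and use $\int_t^\infty h\gamma(h)\,dh=\gamma(t)/\tilde I$. This gives
$$
\int_0^\infty|g-\gamma|\le\frac D{\tilde I}\int_0^\infty|g'|.
$$
The same holds on the negative half-line, so $\int|g-\gamma|\le2D/\tilde I$.

Up to a shift, $r$ and $\varphi$ are $f/\int f$ and $\gamma/\int\gamma$. By the triangle inequality,
$$
\int|r-\varphi|\le\frac{2\int|f-\gamma|}{\int\gamma}\le2\sqrt{\frac{\tilde I}{2\pi}}\left(\frac2{\tilde J}+\frac{2D}{\tilde I}\right),
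$$
which is (5). ∎

**Proof of Lemma 3.2.** The compensator of $N_i$ is given by $dA_i=Y_i(t)e^{\beta^\circ X_i}\lambda_0^\circ(t)\,dt$, and $EA_i(\tau)=EN_i(\tau)\le1$. For predictable processes with $|K_i|\le C$, the variance formula for counting-process martingales (Fleming and Harrington, 1991, Chapter 2) gives
$$
E\Big\{\sum_i\int_0^\tau K_i\,(dN_i-dA_i)\Big\}^2=E\sum_i\int_0^\tau K_i^2\,dA_i\le C^2n.
$$
The three quantities in the lemma are $n^{-1}\sum_i\int_0^\tau K_i\,dN_i$ with $K_i=X_i-\epsilon$, $V$ and $(X_i-\epsilon)^2$, respectively. Replacing $dN_i$ by $dA_i$ therefore changes them by $O_P(n^{-1/2})$. It turns them into $0$, $H_n$ and $H_n$, where $H_n=\int_0^\tau VS^0\lambda_0^\circ\,dt$.

The process $VS^0$ is uniformly bounded by [2] and tends in probability to $vs^0$ at each $t$. Condition [1] gives $\int_0^\tau\lambda_0^\circ\,dt<\infty$. So $E|H_n-H|\to0$ by bounded convergence. ∎

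**Proof of Theorem 3.2.** By Lemma 3.2, $I(\beta^\circ)>D|Z(\beta^\circ)|$ with probability tending to one. On this event the dataset is regular by Lemma 3.1, and (4) gives
$$
|\tilde I-I(\beta^\circ)|\le D|Z(\beta^\circ)|=o_P(n),\qquad |\tilde J-J(\beta^\circ)|\le|Z(\beta^\circ)|=o_P(n).
$$
For unit weights, $J(\beta^\circ)\ge D^{-1}\sum_kz_k(\beta^\circ)^2=nH/D+o_P(n)$. For the weights (3), $J(\beta^\circ)/n$ has a positive limit by [4].

In both cases $\tilde I/n\to H$ in probability, and $\tilde J/n$ exceeds a positive constant with probability tending to one. The right side of (5) is therefore $O_P(n^{-1/2})$. After rescaling, (5) bounds the $L^1$ distance between $r_n$ and the $N(0,n/\tilde I)$ density. That density tends to $f_N$ in $L^1$, in probability, because $n/\tilde I\to H^{-1}$. ∎

### B Proof of Theorem 4.1

Now $z_k=\nabla\log q_k$ and $I=-\nabla^2\log L_n$. The proof of Lemma 3.2 applies entrywise. By the subsequence criterion for convergence in probability, we may fix a data sequence along which its three limits hold. Below, $n$ is large, and $c,C$ are positive constants that do not depend on $n$.

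*The likelihood.* The derivatives of $\log q_k$ of orders one to three are uniformly bounded, as in (1). Hence $I/n\succeq H/2$ on a fixed ball about $\beta^\circ$. Together with $Z(\beta^\circ)/n\to0$ and concavity, this shows that $\tilde\beta$ exists and tends to $\beta^\circ$. For $g_n(\eta)=L_n(\tilde\beta+\eta/\sqrt n)/L_n(\tilde\beta)$ we then have
$$
g_n(\eta)\to e^{-\eta^\top H\eta/2}\ \text{ locally uniformly},\qquad g_n(\eta)\le Ce^{-c\|\eta\|}. \tag{6}
$$
The limit follows from Taylor's formula. The bound follows from the limit on the unit sphere and log-concavity along rays. In particular, $Q(U)$ is compact.

*The active constraints.* We work with the unconditioned $U$. On the event $Q(U)\ne\emptyset$, let $A=\{k:q_k(\beta^*)=U_k\}$. The following statements hold almost surely.

- We have $|A|\le d$, because a smooth image of $\mathbb R^d$ in $\mathbb R^{d+1}$ is null.
- A nonempty $Q(U)$ has a strictly feasible point, because the convex set $\{\log u:Q(u)\neq\emptyset\}$ has null boundary. By the Karush–Kuhn–Tucker theorem, a feasible point is then optimal exactly when $-w$ lies in the cone generated by its active $z_k$.
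- For each subset of the constraints there is at most one maximizer, because a support function is differentiable almost everywhere on its domain.

Thus $\beta^*$ equals the unique maximizer $b_A=b_A(U_A,w)$ under the constraints in $A$ alone.

*The case $|A|=d$.* Let $z_A$ be the matrix with columns $z_k$, $k\in A$. For a $d\times d$ matrix $G$, put $F(G)=|\det G|\,P\{-w\in G[0,\infty)^d\}$. The change of variables $u_A=q_A(\beta)$, in the form of the area formula, shows that this case contributes the sub-probability density
$$
L_n(\beta)J(\beta),\qquad J=\sum_{|A|=d}F(z_A).
$$
The function $F$ is continuous: the probability factor is continuous at invertible matrices, and $F\le|\det G|$ handles singular ones. So the functions $J/n^d$ are uniformly bounded and equicontinuous.

If the columns of $G$ have norm at most $D$, their cone contains a simplex of volume $|\det G|/d!$ inside the ball of radius $D$. Hence $F(G)\ge c(\det G)^2$, and the Cauchy–Binet formula gives
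$$
n^{-d}J(\beta^\circ)\ge c\det\Big\{\frac1n\sum_kz_k(\beta^\circ)z_k(\beta^\circ)^\top\Big\}\to c\det H>0.
$$
It follows that $J(\tilde\beta+\eta/\sqrt n)/J(\beta^\circ)$ is uniformly bounded and tends to one for each $\eta$. By (6) and dominated convergence, this contribution, once rescaled and normalized, tends to $N(0,H^{-1})$ in total variation. Its mass is at least $cn^{d/2}L_n(\tilde\beta)$.

*The case $|A|=j<d$.* Fix such a set $A$. Conditioning on $(U_A,w)$ and substituting $y=\log U_A$, we see that it is the active set with probability at most
$$
E_w\int_{\mathbb R^j}1\{b_A\text{ exists and }y=\log q_A(b_A)\}\,L_n(b_A)\,dy .
$$
Where the indicator is one, $\|y-\log q_A(\tilde\beta)\|\le C\|b_A-\tilde\beta\|$. By (6), the integral is therefore at most $Cn^{-j/2}L_n(\tilde\beta)$. There are at most $n^j$ sets of size $j$, so all the cases with $j<d$ together have mass at most $Cn^{(d-1)/2}L_n(\tilde\beta)$.

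This is negligible relative to the mass of the case $|A|=d$. Conditioning on $Q(U)\ne\emptyset$ completes the proof. ∎
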